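\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\g}{\gamma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\TT}{\mathcal T}
\newcommand{\RR}{\mathcal R}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\thb}{\bm\theta}
\newcommand{\xb}{\bm x}
\newcommand{\gb}{\bm g}
\newcommand{\tod}{\overset{d}{\to}}

\begin{document}
\title{Inference for the tail index after the removal of duplicate values:\\ minimax rates and a rank-corrected empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
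\maketitle

\begin{abstract}
Heavy-tailed data are sometimes cleared of repeated values before the tail index is estimated. When the distribution has atoms, this also deletes chance ties. We determine the cost for independent observations in a Hall--Welsh class with known second-order exponent $\beta$ and no assumption of continuity. If only the distinct values of a sample of size $n$ are seen, the minimax rate slows from $n^{-\beta/(2\beta+1)}$ to $n^{-2\beta/(4\beta+5)}$. Deterministically weighted sums of the top $o(n)$ log-spacings, which include the Hill estimator and the bias-corrected empirical likelihood estimator of Liang and Nolde, attain only $n^{-\beta/(2\beta+3)}$. We reach the optimal rate by estimating the number of deleted ties from the shortage of small spacings. With any slightly smaller sample fraction, this correction gives the same asymptotic variance as the complete sample and a chi-squared limit for the empirical likelihood ratio.
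\end{abstract}

\section{Introduction}

Records of file sizes and other heavy-tailed quantities may list the same item many times. A simple remedy is to keep each value once. This also deletes the ties that arise by chance when the distribution has atoms, and the usual regular variation assumptions do not exclude atoms. In this paper we determine how much information about the tail index survives.

Let $X_1,\ldots,X_n$ be independent with distribution function $F$ on $[0,\infty)$, and suppose that
\[
F^{-1}(1-1/x)=x^\g L(x),\qquad x>1,
\]
where $\g>0$ is the tail index and $L$ is slowly varying. The standard second-order assumption is the following \citep{Beirlant}.

\medskip\noindent\textbf{Condition $(R_L)$}: For some $\rho<0$ and some function $h$ of constant sign that tends to zero, $\log\{L(tx)/L(x)\}\sim h(x)(t^\rho-1)/\rho$ as $x\to\infty$, for every $t>1$.
\medskip

We write $b_{n,k}=h((n+1)/(k+1))$, where $k$ is the number of log-spacings used. For uniform statements we fix $\beta,A>0$ and let $\HH$ be the class of all $F$ such that, for some $C,\g>0$,
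\begin{equation}\label{class}
|1-F(x)-y|\le Ay^{1+\beta}\qquad\text{whenever } y=Cx^{-1/\g}\le1/2 .
\end{equation}
Here $\beta$ plays the role of $-\rho$. For complete samples, the best rate over classes of this type is $n^{-\beta/(2\beta+1)}$, and the estimator of \citet{Hill} attains it. The lower bound is due to \citet{HW}. It has been developed by \citet{Drees98,Drees01}, \citet{Novak} and \citet{CK}, and recently for confidence sets by \citet{Zhou}.

\citet{LuPeng} built empirical likelihood (EL) intervals for $\g$ from the log-spacings. \citet{LN} added a bias term whose exponent is fixed at a canonical value $\rho_c<0$, following \citet{FH}. They state a normal limit for their estimator and a $\chi^2_1$ limit for their EL ratio under the condition
\begin{equation}\label{delta}
k^{1/2+\delta}b_{n,k}=O(1).
\end{equation}
In line with their Remark~1, we read this as a requirement for one fixed $\delta>0$. Their theory concerns a complete sample. Their data example, however, keeps 2,785 of 21,108 file sizes after empty and duplicate files are discarded. They do not say whether duplicates were recognized by name or by size. We study the second case, which is the only option when sizes alone are recorded, and ask how small $\delta$ can then be.

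Earlier work on ties in tail estimation retains the multiplicities; see \citet{MMT}, \citet{BCF} and \citet{Wang}. The occupancy theory of \citet{Karlin} describes the number of distinct values under regularity of the ranked atom masses, which neither $(R_L)$ nor \eqref{class} provides. We know of no earlier minimax result for the tail index based on the distinct values. The rates we obtain over $\HH$ are shown below, after the classical one. A linear estimator is a deterministically weighted sum of the top $o(n)$ log-spacings.
\begin{center}
\begin{tabular}{llcc}
Data & Estimators & Minimax rate & $\beta=1$\\\hline
complete sample (known) & all, or linear & $n^{-\beta/(2\beta+1)}$ & $n^{-1/3}$\\
distinct values & all & $n^{-2\beta/(4\beta+5)}$ & $n^{-2/9}$\\
distinct values & linear & $n^{-\beta/(2\beta+3)}$ & $n^{-1/5}$
\end{tabular}
\end{center}
In terms of \eqref{delta}, the procedure of \citet{LN} is valid on the distinct values if $\delta>1$. With their recommended $\rho_c=-1$, it can fail for every $\delta<1$. A nonlinear correction of the log-spacings makes it valid for $\delta>3/4$. For $\delta<3/4$, no interval of length $O_p(k^{-1/2})$ based on the distinct values is valid under $(R_L)$ and \eqref{delta} alone, even when $\rho$ is known.

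Section~\ref{s.method} introduces the correction and gives the limit theorems. Section~\ref{s.lower} contains the lower bounds. Section~\ref{s.appl} treats rounded Burr distributions, and Section~\ref{s.concl} discusses the scope of the results. The Appendix contains the proofs, none of which relies on the theorems of \citet{LN}.

\section{Methodology}\label{s.method}

We observe the set $\DD_n=\{X_1,\ldots,X_n\}$ without multiplicities. Denote its elements by $Z_1>Z_2>\cdots$, and define the log-spacings and the Hill estimator by
\[
Y_j=j\log(Z_j/Z_{j+1}),\qquad \widehat\g_H=\frac1k\sum_{j=1}^kY_j .
\]
Statistics may be defined arbitrarily when $\DD_n$ has too few positive elements.

We first recall the construction of \citet{LN}. Put $\xb_j=(1,(j/(k+1))^{-\rho_c})^\top$ and $\thb=(\g,b)^\top$, and let
\begin{equation}\label{EL}
\RR(\thb)=\inf\Big\{-2\sum_{j=1}^k\log(kp_j):\ p_j>0,\ \sum_{j=1}^kp_j=1,\ \sum_{j=1}^kp_j\xb_j(Y_j-\xb_j^\top\thb)=\bm0\Big\},
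\end{equation}
with $\inf\emptyset=\infty$. This function vanishes at the least squares fit $\widehat\thb$, whose intercept $\widehat\g_E$ is the estimator. In particular, $\widehat\g_E$ is linear in the $Y_j$. The EL ratio is $R(\g)=\inf_b\RR(\g,b)$, and the confidence set is $\mathcal I=\{\g:R(\g)\le\chi^2_{1,1-\alpha}\}$.

The difficulty is that $Z_j$ no longer carries its original rank $N_j=\#\{i:X_i\ge Z_j\}$. To recover it, take $m\ge2$ and set
\[
\psi(y)=\big(1-2my+\tfrac12m^2y^2\big)e^{-(m-1)y},\qquad y\ge0.
\]
The first factor is the second Laguerre polynomial evaluated at $my$. For a standard exponential variable $W$ we thus have $\E\psi(W)=\E W\psi(W)=0$. Together with an integration by parts, this gives
\begin{equation}\label{psi}
\psi(0)=1,\qquad \E\psi(W)=0,\qquad \E W\psi'(W)=0 .
\end{equation}
Over the normalized log-spacings of the complete sample, $\psi$ should therefore sum to about zero. Each deleted tie contributed $\psi(0)=1$ to that sum, so the sum over the surviving spacings estimates minus the number of deletions. The last identity in \eqref{psi} makes this estimate insensitive to the normalization. Accordingly, we define
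\begin{equation}\label{star}
\pi_j=\psi(Y_j/\widehat\g_H),\qquad \widehat N_j=j-\sum_{l=1}^j\pi_l,\qquad
Y_j^*=\frac{\widehat N_j}{j}\,Y_j+\widehat\g_H\pi_j .
\end{equation}
The last term in $Y_j^*$ accounts for the fact that the $j$th spacing now stands for $1-\pi_j$ observations. Let $\widehat\g_E^*$, $R^*$ and $\mathcal I^*$ be obtained by using $Y_j^*$ in place of $Y_j$ in \eqref{EL}.

Our conditions are stated in terms of the oscillation
\[
B=B_{n,k}=\g^{-1}\sup\big\{|\log L(x)-\log L(x')|:\ x,x'\ge n/(4k)\big\}.
\]
Under $(R_L)$, $|h|$ is regularly varying with index $\rho$, $L$ has a finite positive limit, and $\log\{L(x)/L(\infty)\}\sim h(x)/\rho$ \citep[Theorems B.2.1 and B.2.2]{dHF}. On $\HH$, inversion of \eqref{class} gives $CL(x)^{-1/\g}=1+O(x^{-\beta})$ uniformly. Hence, when $k/n\to0$,
\begin{equation}\label{B}
B=O(|b_{n,k}|)\ \text{ under }(R_L),\qquad B=O((k/n)^\beta)\ \text{ uniformly on }\HH .
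\end{equation}

In the next two theorems $k\to\infty$, $k/n\to0$, the value $\rho_c<0$ is fixed, and $F$ may depend on $n$.

\begin{theorem}\label{t.plain}
(a) If $k^{3/2}B\to0$, then
\begin{equation}\label{limits}
\sqrt k\Big(\frac{\widehat\g_E}{\g}-1\Big)\tod\mathcal N\Big(0,\Big(\frac{1-\rho_c}{\rho_c}\Big)^2\Big),\qquad R(\g)\tod\chi_1^2,\qquad \operatorname{diam}\mathcal I=O_p(\g k^{-1/2}).
\end{equation}
(b) If $k^{3/2}B=O(1)$, then $\widehat\g_E/\g-1=O_p(k^{-1/2})$.
\end{theorem}

\begin{theorem}\label{t.star}
(a) If $m\to\infty$ and $m(k^{5/4}B+k^{-1/4})\to0$, then
\[
\max_{j\le k}|\widehat N_j-N_j|=o_p(\sqrt k),
\]
and \eqref{limits} holds for $\widehat\g^*_E$, $R^*$ and $\mathcal I^*$.

(b) If $m$ is fixed and $k^{5/4}B=O(1)$, then $\widehat\g_E^*/\g-1=O_p(k^{-1/2})$.
\end{theorem}

Both theorems are proved in Appendix~\ref{a.upper}.

\begin{rmk}\label{r.upper}
A suitable $m$ exists whenever $k^{5/4}B\to0$. Under $(R_L)$ and \eqref{delta} with $\delta>3/4$, one may take $m=\log k$. Since $F$ may vary with $n$, the conclusions hold uniformly on $\HH$ when the conditions hold with $(k/n)^\beta$ in place of $B$. In particular, with $m=2$ and $k=\lfloor n^{4\beta/(4\beta+5)}\rfloor$,
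\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in\HH}\PP_F\big(|\widehat\g^*_E/\g-1|>Mn^{-2\beta/(4\beta+5)}\big)=0 .
\]
In the same sense, $\widehat\g_E$ with $k=\lfloor n^{2\beta/(2\beta+3)}\rfloor$ attains the rate $n^{-\beta/(2\beta+3)}$.
\end{rmk}

\begin{rmk}
The exponents have a simple explanation. An atom near the threshold is hit $O(kB)$ times on average, so a fraction $O(kB)$ of the observations is deleted. The correction leaves an error of order $(kB)^2$. Comparing these quantities with $k^{-1/2}$ gives $3/2$ and $5/4$. Sums of functions of spacings have been used to detect clustering since \citet{Greenwood}. The cancellation of the first-order term is akin to the one that makes such tests blind to smooth alternatives closer than $k^{-1/4}$ \citep{Chibisov}. Here it is needed without any smoothness.
\end{rmk}

\section{Lower bounds}\label{s.lower}

\subsection{Arbitrary procedures}

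The next theorem shows that the rate left by the correction cannot be improved. The estimator may use $n$, $\beta$ and $A$.

\begin{theorem}\label{t.lower}
Let $T_n$ be any measurable function of $\DD_n$, and let $0<r_n=o(n^{-2\beta/(4\beta+5)})$.

(a) We have $\sup_{F\in\HH}\PP_F(|T_n/\g-1|>r_n)\to1$.

(b) There is a single $F\in\HH$, satisfying $(R_L)$ with $\rho=-\beta$ and $h(x)$ a nonzero multiple of $x^{-\beta}$, such that
\[
\limsup_{n\to\infty}\PP_F(|T_n/\g-1|>r_n)=1 .
\]
Both statements remain true if $\g$ is confined to a given open interval. If that interval lies in $(\beta,\infty)$, one may also require $F$ to be supported on the integers.
\end{theorem}

The proof is in Appendix~\ref{a.lower}. As in \citet{HW}, we change the index in the far tail. With a complete sample, the change would be revealed by a surplus of observations at lower levels. We turn this surplus into repeated hits on sparse, randomly located atoms, so that it vanishes with the duplicates.

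\begin{corollary}\label{c.ci}
Suppose that $k^{5/4}(k/n)^\beta\to\infty$. Consider confidence intervals based on $\DD_n$ whose length is $O_p(k^{-1/2})$ at every $F\in\HH$ satisfying $(R_L)$ with $\rho=-\beta$ and $h(x)\propto x^{-\beta}$. Then at one such $F$ the lower limit of their coverage probability is zero.
\end{corollary}

This follows from part (b), applied to an endpoint of the interval with $k^{-1/2}\ll r_n\ll n^{-2\beta/(4\beta+5)}$. For $0<\delta<3/4$, the corollary applies to the sequence $k$ given by $k^{1/2+\delta}(k/n)^\beta\asymp1$, which satisfies \eqref{delta}.

\subsection{Linear estimators}

One might hope to improve Theorem~\ref{t.plain} by changing $\rho_c$, by fitting several canonical values, or by using a kernel as in \citet{CDM}. If these choices are deterministic, the resulting estimators are linear and the following bound applies.

\begin{theorem}\label{t.linear}
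Let $K=o(n)$ and $T_n=\sum_{j=1}^Kc_{j,n}Y_j$, where the $c_{j,n}$ are arbitrary deterministic real numbers. If $0<r_n=o(n^{-\beta/(2\beta+3)})$, then $\sup_{F\in\HH}\PP_F(|T_n/\g-1|>r_n)\to1$.
\end{theorem}

Appendix~\ref{a.linear} gives the proof. With Remark~\ref{r.upper}, the two theorems establish the rates in the Introduction. Linear estimators, which are rate optimal for complete samples, thus lose a power of $n$ on distinct values.

\section{Application to rounded Burr distributions}\label{s.appl}

The uncorrected interval also fails for ordinary distributions. We take Burr variables with $\g=1$ and round them up to integers. Before rounding, the cases $\beta=1/2$ and $\beta=3/4$ are among the simulation models of \citet{LN}.

\begin{proposition}\label{p.burr}
Let $X=\lceil X'\rceil$, where $\PP(X'>x)=(1+x^\beta)^{-1/\beta}$ and $1/2\le\beta<1$. Then $\g=1$, and $(R_L)$ holds with $\rho=-\beta$ and $h(x)=x^{-\beta}$. Let $\rho_c=-1$ and $k=\lfloor n^\kappa\rfloor$ with $2/5<\kappa<1/2$. Then
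\[
\widehat\g_E=1-\frac{k^2}{18n}\{1+o_p(1)\},\qquad \PP(\g\in\mathcal I)\to0 .
\]
If also $\kappa<4/9$ and $m=\log k$, then $\PP(\g\in\mathcal I^*)\to1-\alpha$.
\end{proposition}

This is proved in Appendix~\ref{a.burr}. Given $\delta<1$, condition \eqref{delta} holds here if $\beta$ is close enough to $1$ and $\kappa$ is close enough to $2/5$. The exponent $3/2$ in Theorem~\ref{t.plain} is therefore sharp even for fixed distributions.

\section{Conclusion}\label{s.concl}

When only distinct values are kept, the critical exponent in \eqref{delta} is $\delta=1$ for the recommended procedure of \citet{LN} and $\delta=3/4$ for the best possible procedure. The latter is reached by the same empirical likelihood, applied to the corrected spacings \eqref{star}.

The results also give the price of protection against arbitrary repetition. Suppose that each observation is recorded a positive number of times, chosen by an adversary who has seen the sample. The adversary can make every distinct value appear exactly $n$ times, so Theorem~\ref{t.lower} bounds every method based on such records. Theorem~\ref{t.star} attains the bound.

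The lower bounds rely on atoms whose masses are unknown. They do not apply if $F$ is known to be continuous, or if repeated records can be told from chance ties by an identifier. Our rate-optimal choice of $k$ uses $\beta$. We have not studied adaptation to $\beta$ or performance in finite samples.

\appendix
\section{Proofs}

The letter $M$ denotes constants that do not depend on $n$ or $m$ and may change between occurrences. We write $\bar F=1-F$ and use the bounds
\begin{equation}\label{tv}
\tv\{{\rm Bin}(N,p),{\rm Poi}(Np)\}\le p,\qquad \tv\{{\rm Poi}(u),{\rm Poi}(v)\}\le|\sqrt u-\sqrt v| .
\end{equation}
The first is in \citet{BH}, and the second follows from the Hellinger affinity $\exp\{-(\sqrt u-\sqrt v)^2/2\}$. Let $U_1,\ldots,U_n$ be independent uniform variables. By the first bound, the points $nU_i$ in an interval $[0,o(n)]$ may be replaced, with total variation error $o(1)$, by the points $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process.

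The likelihood ratio of Poisson processes with finite intensities $(1+f)\,d\mu$ and $d\mu$ has second moment $\exp\int f^2d\mu$. Whenever the second moment of a likelihood ratio tends to one, the total variation distance tends to zero.

\subsection{Proofs of Theorems~\ref{t.plain} and \ref{t.star}}\label{a.upper}

The map $X\mapsto X^{1/\g}$ divides $Y_j$ and $Y_j^*$ by $\g$ and preserves $B$, so we assume $\g=1$. Put $D=kB+k^{-1/2}$. In all cases $D\to0$.

\paragraph{Representation.}
We may take the $2k+1$ largest observations to be $(n/\Gamma_i)L(n/\Gamma_i)$, on the event $\Gamma_{2k+1}\le4k$, whose probability tends to one. Define $\ell(s)=\log L(n/(4k))-\log L(n/s)$ for $s\le4k$, and $\ell(s)=0$ otherwise. For $i\le2k$, the log-spacings of the complete sample are
\[
V_i=W_i+\Delta_i,\qquad W_i=i\log(\Gamma_{i+1}/\Gamma_i),\qquad \Delta_i=i\{\ell(\Gamma_{i+1})-\ell(\Gamma_i)\}.
\]
The $W_i$ are independent standard exponential variables. We have $|\Delta_i|\le2kB$ and, for $I\le2k$,
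\begin{equation}\label{tele}
\Big|\sum_{i\le I}\Delta_i\Big|=\Big|\sum_{i\le I}\{\ell(\Gamma_{I+1})-\ell(\Gamma_i)\}\Big|\le2kB .
\end{equation}

Call $i$ a tie if $V_i=0$, and let $\nu_i$ count the ties among $1,\ldots,i$. A tie requires $W_i\le2kB$. The maximal inequality for the reverse martingale $i^{-1}\sum_{l\le i}\bm1\{W_l\le2kB\}$ therefore gives
\begin{equation}\label{ties}
\max_{i\le2k}\nu_i/i=O_p(kB).
\end{equation}
The rank $N_j$ is the $j$th index that is not a tie. Thus $N_k\le2k$ with probability tending to one, and
\[
N_j-j=\nu_{N_j},\qquad Y_j=(j/N_j)V_{N_j}.
\]
It follows that $k\widehat\g_H=\{1+O_p(D)\}\sum_{i\le N_k}V_i$. By \eqref{tele}, \eqref{ties} and Kolmogorov's inequality, $\widehat\g_H=1+O_p(D)$.

Set $\sigma_i=(1-\nu_i/i)/\widehat\g_H$, so that $\max_{i\le2k}|\sigma_i-1|=O_p(D)$. Then $\psi(\sigma_iV_i)$ equals $\pi_l$ if $i=N_l$, and equals $1$ if $i$ is a tie. Hence
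\begin{equation}\label{rank}
N_j-\widehat N_j=\sum_{i\le N_j}\psi(\sigma_iV_i).
\end{equation}

\paragraph{Recovery of the ranks.}
For a sequence $(a_i)_{i\le2k}$, define the seminorm
\[
[a_i]=\max_{I\le2k}(Ik)^{-1/4}\Big|\sum_{i\le I}a_i\Big| .
\]
Clearly $[a_i]\le\sum_i(ik)^{-1/4}|a_i|$. Summation by parts also gives $[a_i]\le2\max_I|\sum_{i\le I}(ik)^{-1/4}a_i|$. So by Doob's inequality, $[a_i]=O_p(s)$ for martingale differences with $\E a_i^2\le s^2$.

\begin{lemma}\label{l.rank}
If $m^2\sqrt kD^2=O(1)$, then $[\psi(\sigma_iV_i)]=O_p(\zeta)$, where $\zeta=m^{-1/2}+m^2\sqrt kD^2$.
\end{lemma}

\begin{proof}
Since $m-1\ge m/2$, we have for $y\ge0$
\[
|\psi(y)|+|y\psi'(y)|\le M,\qquad |\psi'(y)|\le Mm,\qquad|\psi''(y)|\le Mm^2,\qquad \E\psi(W)^2\le M/m .
\]
By Taylor's formula,
\[
\psi(\sigma_iV_i)=\psi(W_i)+(\sigma_i-1)W_i\psi'(W_i)+\Delta_i\psi'(W_i)+O_p(m^2D^2)(1+W_i)^2,
\]
where the $O_p$ factor is uniform in $i$. By \eqref{psi}, the first term has seminorm $O_p(m^{-1/2})$. The last has seminorm $O_p(m^2\sqrt kD^2)$.

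For the second term, \eqref{psi} gives $[W_i\psi'(W_i)]=O_p(1)$. The sequence $\nu_i/i$ decreases by at most $\nu_i/\{i(i+1)\}$ in one step, so by \eqref{ties} its total variation is $O_p(D\log k)$. The same then holds for $\sigma_i$. Summation by parts bounds the seminorm of the second term by $O_p(D\log k)$. This is $o_p(1/m)$, because $mD=O(k^{-1/4})$.

For the third term, put $E_i=\Gamma_{i+1}-\Gamma_i$ and $d(s)=s\ell(s)$, so that $|d|\le4D$. With $\epsilon_i=|i/\Gamma_i-1|+|i/\Gamma_{i+1}-1|$, we have
\[
|\Delta_i-d(\Gamma_{i+1})+d(\Gamma_i)|\le4D\epsilon_i,\qquad |W_i-E_i|\le E_i\epsilon_i .
\]
Thus $\Delta_i\psi'(W_i)$ differs from $u_i=\psi'(E_i)\{d(\Gamma_{i+1})-d(\Gamma_i)\}$ by at most $Mm^2D(1+E_i)\epsilon_i$. Since $\E\epsilon_i^2\le M/i$ for $i\ge3$, these differences have seminorm $O_p(m^2D)$. This is $O_p(\zeta)$ because $\sqrt kD\ge1$.

It remains to bound $[u_i]$. Let
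\[
\Psi(s)=\int_0^\infty\psi'(y)\{d(s+y)-d(s)\}e^{-y}dy .
\]
Then $|\Psi|\le MmD$. Moreover $|\int_0^t\{d(s+y)-d(s)\}ds|\le8Dy$, and so $|\int_0^t\Psi|\le MmD$ for every $t$. With $\Gamma_0=0$, write
\[
u_i=\{u_i-\Psi(\Gamma_i)\}+\Big\{\Psi(\Gamma_i)-\int_{\Gamma_{i-1}}^{\Gamma_i}\Psi\Big\}+\int_{\Gamma_{i-1}}^{\Gamma_i}\Psi .
\]
The first bracket has mean zero given $\Gamma_1,\ldots,\Gamma_i$. The second has mean zero given $\Gamma_1,\ldots,\Gamma_{i-1}$, since both of its terms have conditional mean $\int_0^\infty\Psi(\Gamma_{i-1}+y)e^{-y}dy$. Each bracket is thus a martingale difference sequence with variances $O(m^2D^2)$. The partial sums of the last term are bounded by $MmD$. Hence $[u_i]=O_p(mD)$.
\end{proof}

\paragraph{Partial sums.}
From \eqref{star} we obtain, for $J\le k$,
\begin{equation}\label{partial}
\sum_{j\le J}(Y_j^*-1)=\sum_{i\le N_J}(V_i-1)+(N_J-\widehat N_J)-\sum_{j\le J}(N_j-\widehat N_j)\frac{V_{N_j}}{N_j}+(\widehat\g_H-1)(J-\widehat N_J).
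\end{equation}
The same identity holds for $Y_j$ if $\widehat N_j$ is replaced by $j$. We treat both cases together and write $e_j$ for $Y_j^*-1$ or $Y_j-1$.

Let $\omega=\max_{j\le k}(N_jk)^{-1/4}|N_j-\widehat N_j|$. In the corrected case, $\omega=O_p(\zeta)$ by \eqref{rank} and Lemma~\ref{l.rank}, which proves the assertion about the ranks. In the uncorrected case, $\omega=O_p(k^{3/2}B)$ by \eqref{ties}.

We bound the terms on the right of \eqref{partial} uniformly in $J$. As $\max_J(N_J-J)=o_p(k)$, Donsker's theorem and \eqref{tele} show that the first is $\sum_{j\le J}(W_j-1)+o_p(\sqrt k)$. The second and third are $O_p(\sqrt k)\,\omega$, because $\sum_{i\le2k}(ik)^{1/4}V_i/i=O_p(\sqrt k)$. The fourth vanishes in the uncorrected case. In the corrected case it is $O_p(D)O_p(kD+\sqrt k\zeta)=O_p(\sqrt k\zeta)$.

The entries of $\xb_j$ are bounded and monotone in $j$, and
\[
\Sigma_k=\frac1k\sum_j\xb_j\xb_j^\top\to\Sigma=\begin{pmatrix}1&(1-\rho_c)^{-1}\\(1-\rho_c)^{-1}&(1-2\rho_c)^{-1}\end{pmatrix},\qquad(\Sigma^{-1})_{11}=\Big(\frac{1-\rho_c}{\rho_c}\Big)^2 .
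\]
With $\thb_0=(1,0)^\top$, we have $\widehat\thb-\thb_0=\Sigma_k^{-1}k^{-1}\sum_j\xb_je_j$. Summation by parts now proves part (b) of both theorems. Under the conditions of part (a), it gives $\sum_j\xb_je_j=\sum_j\xb_j(W_j-1)+o_p(\sqrt k)$. The central limit theorem then yields $\sqrt k(\widehat\thb-\thb_0)\tod\mathcal N(\bm0,\Sigma^{-1})$.

\paragraph{Sums of squares.}
Assume the conditions of part (a). We have $\sum_j(Y_j-W_{N_j})^2=O_p(kD^2)$. In the corrected case, $Y_j^*-Y_j=\widehat\g_H\pi_j-\bar\pi_jY_j$ with $\bar\pi_j=j^{-1}\sum_{l\le j}\pi_l$, and
\[
\sum_{j\le k}\pi_j^2\le2\sum_{i\le2k}\psi(W_i)^2+O_p(km^2D^2)=o_p(k).
\]
Hardy's inequality gives $\sum_j\bar\pi_j^2=o_p(k)$. As $|\bar\pi_j|\le M$ and $\sum_jY_j^4=O_p(k)$, the Cauchy--Schwarz inequality gives $\sum_j\bar\pi_j^2Y_j^2=o_p(k)$. In both cases, therefore, $\sum_j\{e_j-(W_{N_j}-1)\}^2=o_p(k)$. The ties contribute at most $\nu_{2k}=o_p(k)$ to $\sum_{i\le N_J}(W_i-1)^2$. The law of large numbers now shows that
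\[
\max_{J\le k}\Big|\sum_{j\le J}e_j^2-J\Big|=o_p(k).
\]
Consequently $\max_j|e_j|=o_p(\sqrt k)$ and $k^{-1}\sum_j\xb_j\xb_j^\top e_j^2=\Sigma+o_p(1)$.

\paragraph{The likelihood ratio.}
Fix $M_0$ and suppose that $\RR(\thb)<M_0$. Then some feasible weights satisfy $2\sum_j\{kp_j-1-\log(kp_j)\}<M_0$. The summands are nonnegative, so the $kp_j$ are bounded and $\sum_j(kp_j-1)^2\le M$. In terms of the least squares residuals $\widehat e_j$, the constraint reads
\[
\Big(\sum_jp_j\xb_j\xb_j^\top\Big)(\thb-\widehat\thb)=\sum_j(p_j-1/k)\xb_j\widehat e_j .
\]
The matrix is $\Sigma_k+O(k^{-1/2})$, and $\sum_j\widehat e_j^{\,2}\le\sum_je_j^2=O_p(k)$. Therefore
\begin{equation}\label{local}
\sup\{\|\thb-\widehat\thb\|:\RR(\thb)<M_0\}=O_p(k^{-1/2}).
\end{equation}
This bounds the diameter of the confidence set. For the uncorrected spacings, \eqref{local} requires only $D\to0$.

Now let $\gb_j=\xb_j\{e_j-\xb_j^\top(\thb-\thb_0)\}$, with average $\bar\gb$. Uniformly on $\|\thb-\widehat\thb\|\le Mk^{-1/2}$,
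\[
\bar\gb=\Sigma_k(\widehat\thb-\thb)=O(k^{-1/2}),\qquad \frac1k\sum_j\gb_j\gb_j^\top=\Sigma+o_p(1),\qquad\max_j\|\gb_j\|=o_p(\sqrt k).
\]
With probability tending to one, $\bm0$ is interior to the convex hull of the $\gb_j$. Otherwise some unit vector $\bm a$ has $\bm a^\top\gb_j\ge0$ for all $j$, and then $k^{-1}\sum_j(\bm a^\top\gb_j)^2\le\|\bar\gb\|\max_j\|\gb_j\|=o_p(1)$, although $\Sigma$ is positive definite. The three displayed properties are all that the Lagrange multiplier expansion of \citet{Owen} uses. It gives the multiplier $\Sigma^{-1}\bar\gb+o_p(k^{-1/2})$ and, uniformly on the same set,
\[
\RR(\thb)=k(\thb-\widehat\thb)^\top\Sigma(\thb-\widehat\thb)+o_p(1).
\]
In particular, $\inf_b\RR(1,b)=O_p(1)$. By \eqref{local}, we may minimize this expansion in place of $\RR$. The result is $k(\widehat\theta_1-1)^2/(\Sigma^{-1})_{11}+o_p(1)$, which converges in distribution to $\chi_1^2$. \qed

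\subsection{Proof of Theorem~\ref{t.lower}}\label{a.lower}

We use the second moment method for mixtures \citep{IS}. Part (b) then follows by superposing perturbations, as is usual for individual lower bounds \citep[see, e.g.,][]{AGK}.

Put $a=\min(A,1)/2$ and $\varphi(y)=\min(y+ay^{1+\beta},3/4)$. For a distribution $F$ with parameters $(C,\g)$, write $y=Cx^{-1/\g}$ and
\[
\varepsilon_F(x)=\frac{|\bar F(x)-\varphi(y)|}{\min(y,1)^{1+\beta}},\qquad x>0 .
\]
If $\sup\varepsilon_F\le a/4$, then $F(0)\ge1/8$ and
\begin{equation}\label{slack}
|\bar F(x)-y|\le\tfrac58Ay^{1+\beta}\qquad\text{for }y\le3/4,
\end{equation}
so that $F\in\HH$. Call $F$ \emph{admissible} if $\sup\varepsilon_F<a/4$ and $\varepsilon_F(x)=0$ for all large $x$. For any $(C,\g)$, the distribution with $\bar F=\varphi(y)$ is admissible.

\begin{lemma}\label{l.hide}
Let $F$ be admissible, $k_0=\lfloor n^{4\beta/(4\beta+5)}\rfloor$ and $0<\tau=\tau_n=o(k_0^{-1/2})$. For large $n$ there is a random admissible distribution $F_n$, with nonrandom parameters $C_n\to C$ and $\g_n=\g/(1+\tau)$, such that:

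(i) $\varepsilon_{F_n}\le\varepsilon_F+o(1)$ and $\tv(F_n,F)=o(1)$, uniformly in $x$ and in the realization;

(ii) the law of $\DD_n$ under $F_n$, averaged over $F_n$, is within $o(1)$ in total variation of its law under $F$.
\end{lemma}

\begin{proof}
\emph{Construction.} We use the coordinate $t=ny/k_0$, which decreases in $x$. Choose an integer $l^*$ such that $y^*=2^{l^*}k_0/n$ lies in $(1/(2\log n),1/\log n]$. Let $\TT=\{t<2^{l^*}\}=(x^*,\infty)$. For large $n$ we have $\bar F=\varphi(y)$ on $\TT$. Put
\[
\tilde y=yt^\tau=C_nx^{-(1+\tau)/\g},\qquad C_n=C^{1+\tau}(n/k_0)^\tau\to C .
\]
Let $\mu$ and $\tilde\mu$ be the measures on $\TT$ that give mass $n\varphi(y)$ and $n\varphi(\tilde y)$ to $(x,\infty)$. For large $n$, $k_0\le d\mu/dt\le2k_0$ and
\[
\frac{d\tilde\mu}{d\mu}=1+f(t)=(1+\tau)\,t^\tau\,\frac{\varphi'(\tilde y)}{\varphi'(y)} .
\]
The last ratio lies between $1$ and $t^{\beta\tau}$. Since $\tau\log n\to0$,
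\begin{equation}\label{f}
|f(t)|\le M\tau(1+|\log t|)\ \text{ on }\TT,\qquad f(t)>0\ \text{ for }t\ge1 .
\end{equation}

For $0\le l<l^*$, split $\{2^l\le t<2^{l+1}\}$ into $\lceil k_02^{-l\beta/2}\rceil$ cells of equal length in $t$. Each such cell $I$ satisfies
\[
1\le\mu(I)\le2\cdot2^{l(1+\beta/2)},\qquad 0<s_I:=\tilde\mu(I)-\mu(I)\le M\tau(1+l)\mu(I).
\]
Define $\lambda_I>0$ and $p_I=1-e^{-\lambda_I}$ by $\lambda_I-p_I=s_I$. The surplus $s_I$ is then the expected number of repeated hits on an atom of Poisson intensity $\lambda_I$. As $\lambda_I=-\log(1-p_I)\ge p_I+p_I^2/2$,
\begin{equation}\label{lam}
p_I^2\le2s_I,\qquad \lambda_I\le s_I+\sqrt{2s_I}\le M\sqrt\tau\,2^{l(1+\beta)} .
\end{equation}

Draw independent points $\xi_I$ from the conditional laws $\mu(\cdot\mid I)$. On the cell $I$, let $nF_n$ be the measure $\{1-p_I/\mu(I)\}\mu$ plus an atom of mass $\lambda_I$ at $\xi_I$. Its total mass is $\tilde\mu(I)$. On $\{t<1\}$ let $nF_n=\tilde\mu$, and on $(0,x^*]$ let $F_n=F$ as measures. The added probability is $O(\tau\log n)$, and we remove it from the atom at zero.

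\emph{Proof of (i).} We have $\tv(F_n,F)\le F_n(\TT)\to0$, and $\varepsilon_{F_n}=0$ on $\{t<1\}$. On a cell $I$ of level $l$, the measure $nF_n-\tilde\mu$ is the difference of two positive measures of mass $\lambda_I$. Hence $n|\bar F_n-\varphi(\tilde y)|\le\lambda_I$ there. By the choice of $k_0$,
\[
n\tilde y^{1+\beta}\ge n(2^lk_0/n)^{1+\beta}\ge\tfrac12k_0^{-1/4}2^{l(1+\beta)} .
\]
So \eqref{lam} gives $\varepsilon_{F_n}\le M\sqrt\tau\,k_0^{1/4}\to0$ on $\TT$.

On $(0,x^*]$ we have $\tilde y\ge y\ge y^*$. As $\varphi$ is Lipschitz and constant on $[3/4,\infty)$, both $\bar F_n-\bar F$ and $\varphi(\tilde y)-\varphi(y)$ are $O(\tau\log n)$ there. Thus $\varepsilon_{F_n}\le\varepsilon_F+O(\tau\log^{2+\beta}n)$ on this set. This proves (i) and admissibility.

\emph{Proof of (ii).} Let $G$ be $F$ or a realization of $F_n$. The observations in $(0,x^*]$ have the same law for all such $G$. Their number $S$ is ${\rm Bin}(n,q)$ with $q\le7/8$. Given these observations, the number in $\TT$ is ${\rm Bin}(n-S,G(\TT)/(1-q))$. Its mean is $nG(\TT)\{1+O_p(n^{-1/2})\}$. By \eqref{tv}, its law is within $O_p(G(\TT)^{1/2})=o_p(1)$ of ${\rm Poi}(nG(\TT))$. Also, $0\in\DD_n$ with probability tending to one. These statements are uniform in $G$. It therefore suffices to compare the supports of Poisson processes on $\TT$ with intensities $\mu$ and $nF_n$, the latter averaged over the $\xi_I$.

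Under both laws, the restrictions to the cells and to $\{t<1\}$ are independent. On $\{t<1\}$, the likelihood ratio has second moment $\exp\{O(\tau^2k_0)\}$ by \eqref{f}.

Now fix a cell and write $u=\mu(I)$ and $p=p_I$. The atom is seen with probability $p$, independently of its position, and that position has the same law as any other point in the cell. Under both laws, then, the support consists of a random number of independent draws from $\mu(\cdot\mid I)$. This number is ${\rm Poi}(u)$ in one case. In the other it is the sum of independent ${\rm Poi}(u-p)$ and Bernoulli$(p)$ variables. The likelihood ratio at count $j$ is
\[
e^p\Big(1-\frac pu\Big)^j\Big(1-p+\frac{pj}{u-p}\Big).
\]
With $z=p^2/u$ and $P\sim{\rm Poi}((u-p)^2/u)$, its second moment equals
\[
e^{z}\,\E\Big(1-p+\frac{pP}{u-p}\Big)^2=e^z\{(1-z)^2+z\}\le e^{z^2}.
\]
By \eqref{lam}, $z\le M\tau(1+l)$. The logarithm of the overall second moment is thus at most
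\[
M\tau^2k_0+M\tau^2\sum_{l<l^*}\lceil k_02^{-l\beta/2}\rceil(1+l)^2=O\{\tau^2(k_0+\log^3n)\}\to0 .\qedhere
\]
\end{proof}

We now prove the theorem. Fix an admissible $F$, a number $\eta>0$ and an integer $J>2/\eta$. Apply Lemma~\ref{l.hide} with $\tau=5jr_n$ for $j=1,\ldots,J$. For large $n$ the $J$ events
\[
\{|(1+5jr_n)T_n/\g-1|\le2r_n\}
\]
are disjoint, so one of them has probability at most $1/J$ under $F$. By (ii), it has probability at most $\eta$ under some realization of the corresponding $F_n$. Hence, for every large $n$, there is an admissible $F'$ with parameters $(C',\g')$ such that
\begin{equation}\label{step}
\PP_{F'}(|T_n/\g'-1|\le2r_n)\le\eta,\qquad \varepsilon_{F'}\le\varepsilon_F+\eta,\qquad \tv(F',F)+|C'-C|+|\g'-\g|\le\eta .
\end{equation}
This proves (a).

For (b), start from $F^{(0)}$ with $\varepsilon_{F^{(0)}}=0$. Obtain $F^{(i)}$ from $F^{(i-1)}$ by \eqref{step}, with tolerance $\eta_i$ and at an increasing sequence of sample sizes $n_i$. Take $\eta_1\le a/8$ and small relative to the initial parameters. Once $n_i$ is chosen, take
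\[
\eta_{i+1}\le\min\{\eta_i/2,\ 1/(in_i),\ r_{n_i}/i\}.
\]
Then $F^{(i)}$ converges in total variation to some $F$, and its parameters converge to positive limits $(C,\g)$. Moreover $n_i\tv(F,F^{(i)})\to0$ and $\g^{(i)}-\g=o(r_{n_i})$. Therefore $\PP_F(|T_{n_i}/\g-1|\le r_{n_i})\to0$.

Passing to the limit at each $x$ gives $\varepsilon_F\le\varepsilon_{F^{(i)}}+2\eta_{i+1}$ for all $i\ge0$. Thus $\sup\varepsilon_F\le a/4$, and $\varepsilon_F(x)\to0$ as $x\to\infty$. So $F\in\HH$ and $\bar F=y+ay^{1+\beta}+o(y^{1+\beta})$. Inversion gives $L(x)=C^\g\{1+a\g x^{-\beta}+o(x^{-\beta})\}$, which is $(R_L)$ with $h(x)=-a\beta\g x^{-\beta}$.

In both constructions the parameters stay as close as we wish to their arbitrary initial values. This gives the restriction on $\g$. For the last assertion, apply the constructions to the estimator that rounds the elements of $\DD_n$ up to integers and then evaluates $T_n$ on the resulting set. The survival function of $\lceil X\rceil$ is $\bar F(\lfloor x\rfloor)$. For $C\ge1$ and $y\le1/2$, replacing $x$ by $\lfloor x\rfloor$ multiplies $y$ by $1+O((y/C)^\g)$. If $\g>\beta$, this preserves the expansion of $\bar F$. If the initial $C$ is large enough, it also preserves membership of $\HH$, by \eqref{slack}. \qed

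\subsection{Proof of Theorem~\ref{t.linear}}\label{a.linear}

Write $c_j=c_{j,n}$ and $\|c\|^2=\sum_jc_j^2$. By adding zero weights, we may assume $K\to\infty$. Suppose that, along a subsequence, $\PP_F(|T_n/\g-1|\le r_n)\ge\eta>0$ for all $F\in\HH$.

Under the standard Pareto law, the $Y_j$ are independent standard exponential variables. So $T_n$ has a log-concave density with standard deviation $\|c\|$. Such a density is at most $1/\|c\|$ \citep[Lemma 5.5]{LV}. This and Chebyshev's inequality give
\begin{equation}\label{c}
\|c\|=O(r_n),\qquad \sum_jc_j=1+O(r_n).
\end{equation}

\paragraph{A lattice that imitates another index.}
Let $k_0=\lfloor n^{2\beta/(2\beta+3)}\rfloor$ and choose $\tau$ with $r_n\ll\tau\ll k_0^{-1/2}$. Put $f(t)=t$ for $t\le k_0$ and $f(t)=k_0(t/k_0)^{1-\tau}$ for $t>k_0$. Set $t_0=k_0$ and $t_{i+1}=t_i+\lambda_i$, where $\lambda_i$ is the smallest positive root of
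\[
f(t_i+\lambda)-f(t_i)=1-e^{-\lambda}.
\]
The left side is unbounded and at most $(1-\tau)\lambda$. So the root exists and is at least $2\tau$, and $t_i\to\infty$. If $t_i\le n$, then $f'\ge1-\epsilon$ on $(t_i,t_i+1)$, with $\epsilon=M\tau\{1+\log(t_i/k_0)\}=o(1)$. Since $1-e^{-\lambda}\le\lambda-\lambda^2/3$ on $[0,1]$, we get $\lambda_i\le3\epsilon\le M\tau t_i/k_0$.

Define $\langle t\rangle=t$ on $(0,k_0]$ and $\langle t\rangle=t_{i+1}$ on $(t_i,t_{i+1}]$. Let $F$ be the law of $n/\langle nU\rangle$, with $U$ uniform. Put $y=1/x\le1/2$ and $t=ny$. Then $\bar F(x)=y$ if $t\le k_0$. Otherwise
\[
n|\bar F(x)-y|\le M\tau t/k_0,\qquad ny^{1+\beta}\ge\tfrac12k_0^{-1/2}t/k_0 .
\]
Hence $F\in\HH$ for large $n$, with $C=\g=1$.

Let $S_1<S_2<\cdots$ be the distinct values of $f(\langle\Gamma_i\rangle)$, with $S_0=0$ and gaps $G_j=S_{j+1}-S_j$. On $[0,k_0]$ these points form a unit Poisson process. Beyond $k_0$, the sites $f(t_i)$ are occupied independently, with probabilities $q_i=f(t_i)-f(t_{i-1})$ equal to the distances between sites. The mean distance from $f(t_i)$ to the next occupied site is
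\[
\sum_{l>i}q_l\prod_{i<l'<l}(1-q_{l'})=1 .
\]
From a point $s<k_0$ the mean distance is $(1-e^{s-k_0})+e^{s-k_0}=1$ as well. Thus, given $S_1,\ldots,S_j$, the gap $G_j$ has mean exactly one, and it exceeds $x$ with probability at most $e^{1-x}$. The $G_j-1$ are therefore martingale differences with bounded conditional moments.

We have $f(t)\ge t/2$ on $[0,n]$ for large $n$. Since $S_{K+1}/K\to1$ in probability, only the Poisson points in $[0,4K]$ matter, and the Poisson replacement is justified. Also $S_j\ge f(\Gamma_j)$, so $\max_{j\le K}j/S_j=O_p(1)$.

\paragraph{The estimator under this law.}
Let $W_j'=j\log(S_{j+1}/S_j)$ and $a_j=S_j/j-1$, so that $\E a_j^2\le M/j$. The identity $j/S_j=1-a_j+(j/S_j)a_j^2$ gives, uniformly in $j\le K$,
\[
W_j'-1=(G_j-1)(1-a_j)-a_j+O_p(1)\,(G_ja_j^2+G_j^2/j).
\]
When summed with weights $c_j$, each of the three terms is $O_p(\|c\|)$. The first is a martingale difference sequence with bounded variances. For the second, $\sum_jc_ja_j=\sum_{l\ge0}(G_l-1)\sum_{j>l}c_j/j$, and the dual form of Hardy's inequality gives $\sum_l(\sum_{j>l}c_j/j)^2\le4\|c\|^2$. In the third, the last factor has mean $O(1/j)$, and $\sum_j|c_j|/j\le M\|c\|$. By \eqref{c}, it follows that $\sum_jc_jW_j'=1+O_p(r_n)$.

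Finally, $Y_j=j\log\{f^{-1}(S_{j+1})/f^{-1}(S_j)\}$ lies between $W_j'$ and $W_j'/(1-\tau)$. It equals the latter when $S_j\ge k_0$, which holds for all $j>2k_0$ with probability tending to one. As $W'_j\le(j/S_j)G_j$, the Cauchy--Schwarz inequality gives
\[
T_n=\frac1{1-\tau}\sum_jc_jW_j'+O_p(\tau\sqrt{k_0}\,\|c\|)=\frac1{1-\tau}+O_p(r_n).
\]
Since $\tau/r_n\to\infty$, we obtain $\PP_F(|T_n-1|\le r_n)\to0$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{p.burr}}\label{a.burr}

Here $L(x)=x^{-1}\lceil(x^\beta-1)^{1/\beta}\rceil=1-x^{-\beta}/\beta+o(x^{-\beta})$, which gives $(R_L)$.

The density of $X'$ is $x^{-2}\{1+O(x^{-\beta})\}$, and $k(k/n)^{2\beta}\le k^2/n\to0$. By the facts at the start of the Appendix, the unrounded observations above $n/(4k)$ are within $o(1)$ in total variation of those from the standard Pareto law. We may therefore take $L(x)=\lceil x\rceil/x$, for which $B\le4k/n$ and $D\to0$. If $\kappa<4/9$, Theorem~\ref{t.star}(a) applies and proves the last assertion.

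Two points $\Gamma_i$ give the same integer $x$ exactly when both lie in $[n/x,n/(x-1))$, an interval of length $\lambda_x=n/\{x(x-1)\}$. In the relevant range $\lambda_x=O(k^2/n)\to0$. The numbers of points deleted from these intervals are independent, with means $\{1+o(1)\}\lambda_x^2/2$ and variances $O(\lambda_x^2)$. The number deleted from $[0,uk]$ thus has mean asymptotic to $u^3k^3/(6n)$, which tends to infinity, and variance of the same order. By Chebyshev's inequality and monotonicity, uniformly in $j\le k$,
\[
N_j-j=\frac{k^3}{6n}\{(j/k)^3+o_p(1)\}.
\]
Insert this in \eqref{partial} with $\widehat N_j=j$. In the third term, the indices $j\le\epsilon k$ contribute $O_p(\epsilon k^3/n)$ by \eqref{ties}, and the law of large numbers handles the others. Since $\sqrt k=o(k^3/n)$, we obtain, uniformly in $J\le k$,
\[
\sum_{j\le J}(Y_j-1)=\frac{k^3}{n}\Big\{\Big(\frac16-\frac1{18}\Big)(J/k)^3+o_p(1)\Big\}.
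\]
Summation by parts gives $k^{-1}\sum_j\xb_j(Y_j-1)=(k^2/n)\{(1/9,1/12)^\top+o_p(1)\}$. For $\rho_c=-1$, the first row of $\Sigma^{-1}$ is $(4,-6)$. This yields the stated expansion of $\widehat\g_E$. By \eqref{local}, the set $\mathcal I$ lies within $O_p(k^{-1/2})=o_p(k^2/n)$ of $\widehat\g_E$, so its coverage tends to zero. \qed

\end{document}
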